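# Inner Convex Approximation in $\mathscr L^2$-Gain Control of Linear Delay Systems: Iteration Bounds for the KSD-based Framework

Claude

*Autonomous unpublished manuscript*

***Abstract*— Feng, Zheng, Wang and Xiao compute memoryless feedback for linear delay systems by solving successive inner convex approximations of a bilinear matrix inequality (BMI), derived from the Kronecker-Seuret decomposition (KSD). This paper bounds how far such a scheme can be accelerated in the $\mathscr L^2$-gain problem. For every system and every KSD, a feasible line segment at a fixed performance level has length at most $\pi$ in an explicit frequency-domain seminorm, and this constant is optimal. When the control enters through the disturbance channel, a second seminorm bounds from above the number of segments needed. The two bounds have the same order on a family of systems with one state, one input and a unimodal cost. For each odd $\mu\ge3$, the family contains a system with an unattained infimum on which the best inner convex method with a bounded performance level needs $\Theta(\varepsilon^{1-\mu})$ iterations to reach accuracy $\varepsilon$. Hence no such method has a polynomial rate valid for all systems. Even with an attained optimum and bounded data, arbitrarily many iterations can be needed to get from a fixed initial gain to within a factor of two of the optimum.**

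## I. Introduction

Controller synthesis with a general Krasovskiĭ functional (KF) leads to a BMI in the gain and the parameters of the functional. Feng, Zheng, Wang and Xiao [1], [2] derived such a BMI for linear time-delay systems (LTDSs) with pointwise and distributed delays (DDs) in the state, input and output. They obtain a first gain from a convex restriction and improve it by the inner convex approximation method of [3]. In their experiments, the $\mathscr L^2$-gain bound is still decreasing after twenty iterations. Other convex approximations are available [4], [5], and the KSD can be enlarged at will. It is therefore natural to ask whether better choices would always make the iteration fast.

Existing results do not settle this question. The convergence theorem [3, Theorem 3.2] concerns accumulation points and gives no rate. The stalling discussed in [6] concerns coordinate descent. NP-hardness of static output feedback [7] and topological obstructions to convexification [8] do not bound the iterations needed for a scalar gain with a unimodal cost. Closer to our subject, a Hurwitz segment of matrices need not admit an affine Lyapunov matrix [9], while subdividing a parameter set gives asymptotically exact certificates [10]. We know of no earlier iteration lower bound for the BMI of [1] that holds for all inner approximations.

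In this paper, we count the line segments needed to connect two gains inside the feasible set. Theorem 1 gives a lower bound for every system in [1], independently of the KSD. Its source is a mismatch between the delays with which the input reaches the state equation and the output. Theorem 2 gives an upper bound when the control enters through the disturbance channel. Theorem 3 determines the optimal order on scalar systems. Bounding iteration counts by a length, or by a number of segments, is an idea from interior-point theory [11], [12].

The remainder has four sections. Section II formulates the problem, and Section III proves the general bounds. Section IV constructs the examples and examines two possible remedies. Section V concludes.

### *Notation*

We write $\mathrm j$ for the imaginary unit, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum of the spectral norm over real frequencies. A quadratic form $\mathsf D$ on a Hilbert space is *coercive* if $\mathsf D(e)\ge c\|e\|^2$ for some $c>0$. Real forms are extended to complex vectors by $\mathsf D(e)=\mathsf D(\operatorname{Re}e)+\mathsf D(\operatorname{Im}e)$. The symbols $\otimes$ and $\oplus$ denote the Kronecker product and direct sum, and $[\,\cdot\,;\cdot\,]$ denotes a column. Positive constants $c,c'$ may change between occurrences.

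## II. Problem Formulation

### *A. Closed-Loop LTDS and Synthesis Condition*

Let $0=r_0<\dots<r_\nu=r$, $\mathcal I_i=[-r_i,-r_{i-1}]$ and $\acute r_i=r_i-r_{i-1}$. Let $\mathcal H$ be the Hilbert space of tuples $\zeta=(x_0,\dots,x_\nu,\phi)$ with $x_i\in\mathbb R^n$ and $\phi\in\mathscr L^2([-r,0];\mathbb R^n)$. Along a trajectory, $x_i=x(t-r_i)$ and $\phi=x(t+\cdot)$. A *delay operator* and its symbol have the form

$$
\mathcal M\zeta=\sum_{i=0}^\nu M_ix_i+\int_{-r}^0\widetilde M(\tau)\phi(\tau)\,\mathsf d\tau,\qquad
M(s)=\sum_{i=0}^\nu M_ie^{-sr_i}+\int_{-r}^0\widetilde M(\tau)e^{s\tau}\mathsf d\tau,
$$

with real coefficients and $\widetilde M\in\mathscr L^2$. Under $u=Kx$, $K\in\mathbb R^{p\times n}$, the system of [1] reads

$$
\begin{aligned}
\dot x&=y_K(\zeta,w):=\mathcal A\zeta+\mathcal B_1K\zeta+D_1w,\\
z&=z_K(\zeta,w):=\mathcal C\zeta+\mathcal B_2K\zeta+D_2w.
\end{aligned}\tag{1}
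$$

Here $w\in\mathbb R^q$, $z\in\mathbb R^m$, $K$ acts on each component of $\zeta$, and $\mathcal A,\mathcal B_1,\mathcal C,\mathcal B_2$ are delay operators. In terms of their symbols, put

$$
T_K=(sI-A-B_1K)^{-1}D_1,\quad G_K=(C+B_2K)T_K+D_2,\quad \Pi_K=\gamma^2I-G_K^*G_K, \tag{2}
$$

where $\Pi_K$ is evaluated at $s=\mathrm j\omega$. Let $J(K)=\|G_K\|_\infty$ if (1) is exponentially stable and $J(K)=\infty$ otherwise. Let $\mathcal K_\gamma=\{K:J(K)<\gamma\}$.

After the normalization in [1], a KSD consists of finite orthonormal lists $f_i\in\mathscr W^{1,2}(\mathcal I_i;\mathbb R^{d_i})$ and $g_i\in\mathscr L^2$. The span of $g_i$ contains the entries of $f_i$, of $f_i'$ and of all DD kernels on $\mathcal I_i$. The associated KF is

$$
V=\eta^\top P\eta+\sum_{i=1}^\nu\int_{\mathcal I_i}\phi^\top[Q_i+(\tau+r_i)R_i]\phi\,\mathsf d\tau,\qquad
\eta(\zeta)=\Big[x_0;\Big[\int_{\mathcal I_i}f_i\otimes\phi\,\mathsf d\tau\Big]_{i=1}^\nu\Big].
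$$

We identify $V$ with its symmetric parameters $P,Q_i,R_i$. Its derivative when $\dot x=y$ is

$$
\begin{aligned}
\dot V(\zeta;y)&=2\eta^\top P[y;\mathsf m(\zeta)]+\sum_{i=1}^\nu\Big(x_{i-1}^\top(Q_i+\acute r_iR_i)x_{i-1}-x_i^\top Q_ix_i-\int_{\mathcal I_i}\phi^\top R_i\phi\,\mathsf d\tau\Big),\\
\mathsf m(\zeta)&=\Big[f_i(-r_{i-1})\otimes x_{i-1}-f_i(-r_i)\otimes x_i-\int_{\mathcal I_i}f_i'\otimes\phi\,\mathsf d\tau\Big]_{i=1}^\nu .
\end{aligned}
$$

For the $\mathscr L^2$-gain supply rate, the conditions [1, (29)–(31)] are equivalent to

$$
P+\Big(\mathsf O_n\oplus\operatorname*{diag}_{i=1}^\nu I_{d_i}\otimes Q_i\Big)\succ0,\qquad Q_i\succ0,\qquad R_i\succ0, \tag{3}
$$

together with coercivity, in $e=(\zeta,w)\in\mathcal H\times\mathbb R^q$, of

$$
\mathsf D_{K,V}(e)=\gamma|w|^2-\gamma^{-1}|z_K(e)|^2-\dot V\big(\zeta;y_K(e)\big). \tag{4}
$$

Indeed, by a Schur complement, [1, (31)] says that (4) is positive definite when the entries of $\phi$ on each $\mathcal I_i$ lie in the span of $g_i$. The orthogonal remainder $\phi_\perp$ only adds $\sum_i\int_{\mathcal I_i}\phi_\perp^\top R_i\phi_\perp\mathsf d\tau$.

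Let $\mathcal F_\gamma$ be the set of pairs $(K,V)$ satisfying these conditions. It increases with $\gamma$. Enlarging the KSD preserves feasibility, since $P$ can be padded with zeros. Finitely many KSDs always have a common enlargement.

For $a\in\mathbb C^n$, let $\zeta_\omega(a)$ be given by $x_i=e^{-\mathrm j\omega r_i}a$ and $\phi(\tau)=e^{\mathrm j\omega\tau}a$. Integration by parts gives $[\mathrm j\omega a;\mathsf m]=\mathrm j\omega\eta$ at this point. Consequently,

$$
\dot V(\zeta_\omega(a);\mathrm j\omega a)=0,\qquad
\mathsf D_{K,V}\big(\zeta_\omega(T_K(\mathrm j\omega)w),w\big)=\gamma^{-1}w^*\Pi_Kw \tag{5}
$$

for every $V$ and every stabilizing $K$. A feasible gain is stabilizing by [1, Theorem 1], so it lies in $\mathcal K_\gamma$ by (5).

### *B. Inner Convex Methods*

*Definition 1:* A *convex step at level $\gamma$* is a line segment contained in $\mathcal F_\gamma$ for some KSD. We write $N_\gamma(K,K')$ for the least $N$ such that there are gains $K=K_0,\dots,K_N=K'$ in which consecutive gains are the end gains of a convex step at level $\gamma$.

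An *inner convex method* generates feasible triples $(K,V,\gamma')$ such that any two consecutive triples lie in a convex set of feasible triples. If all its bounds $\gamma'$ are at most $\gamma$, each iteration yields a convex step at level $\gamma$. The method then needs at least $N_\gamma(K,K')$ iterations to move from $K$ to $K'$. This remains true if it may replace the KF and the KSD between iterations at no cost.

Algorithm 1 of [1] is such a method once it has a feasible point. Its constraints [1, (29), (30), (42)] are convex and imply the BMI. They hold at the current iterate when the auxiliary matrix is $I_n/2$. The regularization vanishes there, so the bounds $\gamma'$ do not increase. Alternating minimization and the schemes of [4], [5], applied in these variables, also belong to the class.

## III. Bounds on the Number of Convex Steps

### *A. A Lower Bound for General LTDSs*

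For $K\in\mathcal K_\gamma$ and $H\in\mathbb R^{p\times n}$, define

$$
\ell^-_\gamma(K;H)=\inf_{L\in\mathbb R^{m\times n}}\big\|(B_2-LB_1)HT_K\Pi_K^{-1/2}\big\|_\infty . \tag{6}
$$

The matrix $L$ is real and independent of frequency. This function is absolutely homogeneous in $H$. As an infimum of continuous functions of $K$, it is measurable. A segment $K_\theta=K_0+\theta H$, $\theta\in[0,1]$, in $\mathcal K_\gamma$ has length

$$
\Lambda^-=\int_0^1\ell^-_\gamma(K_\theta;H)\,\mathsf d\theta .
$$

For each $L$, the expression in (6) is a seminorm in $H$. Only homogeneity of the infimum will be used.

*Theorem 1:* For every system (1) and every KSD, a convex step at level $\gamma$ satisfies

$$
\ell_\gamma^-(K_\theta;H)\le\frac1{\sqrt{\theta(1-\theta)}}\quad(0<\theta<1),\qquad\text{and hence}\qquad\Lambda^-\le\pi . \tag{7}
$$

*Proof:* Let $(K_\theta,V_\theta)$ be the step. Write $\mathsf D_\theta=\mathsf D_{K_\theta,V_\theta}$ and $z_\theta=z_{K_\theta}(e)$. Consider the closed subspace

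$$
\mathcal N=\{(\zeta,w):\mathcal B_1H\zeta=0\}.
$$

On $\mathcal N$, the vector $y_{K_\theta}(e)$ does not depend on $\theta$, so the last term of (4) is affine in $\theta$. Moreover,

$$
|z_\theta|^2=(1-\theta)|z_0|^2+\theta|z_1|^2-\theta(1-\theta)|z_1-z_0|^2, \tag{8}
$$

and $z_1-z_0=\mathcal B_2H\zeta$. Thus, on $\mathcal N$,

$$
\mathsf D_\theta=(1-\theta)\mathsf D_0+\theta\mathsf D_1+\frac{\theta(1-\theta)}\gamma|\mathcal B_2H\zeta|^2\ \ge\ \frac{\theta(1-\theta)}\gamma|\mathcal B_2H\zeta|^2 . \tag{9}
$$

Fix $\theta$. The form $\mathsf D_\theta$ is bounded and coercive, so it defines an equivalent inner product. In that inner product, decompose $e=e'+e''$ with $e'\in\mathcal N$ and $e''\perp\mathcal N$. The linear map $e\mapsto\mathcal B_2H\zeta''$ vanishes on the kernel of $e\mapsto\mathcal B_1H\zeta$. It therefore equals $L\mathcal B_1H\zeta$ for a real matrix $L$. Applying (9) to $e'$ gives, for every $e$,

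$$
\frac{\theta(1-\theta)}\gamma\big|(\mathcal B_2-L\mathcal B_1)H\zeta\big|^2=\frac{\theta(1-\theta)}\gamma|\mathcal B_2H\zeta'|^2\le\mathsf D_\theta(e')\le\mathsf D_\theta(e).
$$

This inequality extends to complex $e$. By (5),

$$
\theta(1-\theta)\big|(B_2-LB_1)HT_{K_\theta}w\big|^2\le w^*\Pi_{K_\theta}w
$$

at every frequency and for every $w\in\mathbb C^q$. This proves the first inequality in (7), and integration proves the second. ■

*Remark 1:* For a delay-free system whose input matrix has full column rank, $B_2=LB_1$ is solvable and $\ell^-_\gamma=0$. By contrast, if $n=p=1$, $B_1=1$ and $B_2=e^{-s\tau}$, then $|B_2-LB_1|\ge|\sin\omega\tau|$ for every real $L$. Since (6) involves only symbols, adding artificial delays to refine or lengthen the KF does not change the bound.

### *B. An Upper Bound for Matched Inputs*

We need certificates for individual gains. The following auxiliary lemma is in the spirit of the necessity theorem for Legendre stability conditions in [13].

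Its proof uses the strict Kalman-Yakubovich-Popov (KYP) lemma in this form [14, Theorem 2, with the whole imaginary axis]. Let $\mathsf S$ be a real quadratic form on a finite-dimensional space, and let $F_0,F_1$ be real linear maps from that space to a common Euclidean space. Suppose that $\mathsf S(e)>0$ for every complex $e\ne0$ satisfying $\mathrm jaF_0e=bF_1e$ for some real $(a,b)\ne0$. Then $\mathsf S(e)-2(F_0e)^\top PF_1e$ is positive definite for some real symmetric $P$.

*Lemma 1:* If $J(K)<\gamma$, then $(K,V)\in\mathcal F_\gamma$ for some KSD and some $V$.

*Proof:* Take $R_i=\epsilon I$ and $Q_i=(\nu+1-i)\lambda I$. Let $\mathsf S$ be the form $\mathsf D_{K,V}-\epsilon r|x_\nu|^2$ with $P=0$. Choose $\epsilon>0$ and then $\lambda>0$ as follows.

1. On the vectors in (5), $\mathsf S=\gamma^{-1}w^*\Pi_Kw-\epsilon r|T_Kw|^2$. For small $\epsilon$, this is positive for all $\omega$ and all $w\ne0$.
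2. On the subspace $x_0=0$, $\phi=0$, the matrices $Q_i$ contribute $\lambda\sum_{i\ge1}|x_i|^2$. Also $\|D_2\|<\gamma$, because $G_K(\mathrm j\omega)\to D_2$. For large $\lambda$, $\mathsf S$ is therefore positive definite on this subspace.

Let $f_i$ consist of the first $d$ orthonormal polynomials on $\mathcal I_i$. We claim that, for some $d$, $\mathsf S(e)>0$ for every complex $e\ne0$ satisfying

$$
\mathrm ja\,\eta(\zeta)=b\,[y_K(e);\mathsf m(\zeta)],\qquad a,b\in\mathbb R,\quad a^2+b^2=1. \tag{10}
$$

Otherwise there is a unit counterexample $e_d$ for every $d$. Along a subsequence, $e_d\to e$ weakly and $(a_d,b_d)\to(a,b)$. The form $\mathsf S-\epsilon\|\cdot\|^2$ is bounded and has finite rank, so it is weakly sequentially continuous. Hence $\mathsf S(e)-\epsilon\|e\|^2\le-\epsilon$. This gives $e\ne0$ and $\mathsf S(e)\le0$. The limit satisfies (10) for every $d$.

If $b=0$, then $x_0=0$ and $\phi=0$, contrary to item 2. If $b\ne0$, put $\omega=a/b$. By density of polynomials in $\mathscr W^{1,2}$, (10) says that $\phi'=\mathrm j\omega\phi$ on each $\mathcal I_i$, with end values $x_i$ and $x_{i-1}$. Thus $\zeta=\zeta_\omega(x_0)$. The first block of (10) gives $x_0=T_K(\mathrm j\omega)w$, contrary to item 1. The claim follows.

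Complete these $f_i$ to a KSD and apply the KYP lemma on the finite-dimensional subspace described after (4). We obtain $P$ such that $\mathsf D_{K,V}-\epsilon r|x_\nu|^2$ is positive definite there, and hence coercive on the whole space.

It remains to verify (3). The solution with $w=0$ and initial data $0\ne(x_0,\phi)\in\mathbb R^n\times\mathscr L^2$ decays exponentially. Integrating (4) along it gives

$$
V(x_0,\phi)>\epsilon r\int_0^r|x(t-r)|^2\mathsf dt=\epsilon r\|\phi\|^2 .
$$

The terms of $V$ containing $R_i$ total at most $\epsilon r\|\phi\|^2$. Subtracting them and taking $\phi$ in the spans of the $f_i$ proves (3). ■

*Remark 2:* The constant $\pi$ in (7) is optimal. For $\dot x=-x+w$, $z=u$ and $\gamma=1$, we have $\ell_1^-(K;1)=(1-K^2)^{-1/2}$. The set $\mathcal F_1$ is convex because $\mathcal B_1=0$. By Lemma 1, one step joins $-k$ to $k$ for any $0<k<1$. Its length $2\arcsin k$ tends to $\pi$.

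Call the input *matched* if $\mathcal B_1=D_1\mathcal W$ for a delay operator $\mathcal W$. This always holds when $D_1$ has full row rank. For matched inputs, define

$$
\ell^+_\gamma(K;H)=\gamma\big\|WHT_K\Pi_K^{-1/2}\big\|_\infty,\qquad \Lambda^+=\int_0^1\ell_\gamma^+(K_\theta;H)\,\mathsf d\theta . \tag{11}
$$

*Theorem 2:* Suppose that the input is matched and that the segment $[K_0,K_1]$ lies in $\mathcal K_\gamma$. Then any feasible pairs $(K_0,V_0)$ and $(K_1,V_1)$ are joined by a polygonal path in $\mathcal F_\gamma$ with at most $2\lfloor\Lambda^+\rfloor+2$ edges, for one sufficiently large KSD.

*Proof:* Cut the segment into $\lfloor\Lambda^+\rfloor+1$ pieces of length less than one, and certify the division points by Lemma 1. Passing to a common enlargement of the KSDs, it suffices to find two edges when $\Lambda^+<1$.

Put $H=K_1-K_0$. Some gain $K$ on the segment has $\ell_\gamma^+(K;H)<1$, which implies $\|[G_K;\gamma WHT_K]\|_\infty<\gamma$. Apply Lemma 1 with the extra output $\gamma\mathcal WH\zeta$. It gives $V$ satisfying (3) such that

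$$
\mathsf D_{K,V}-\gamma|\mathcal WH\zeta|^2\quad\text{is coercive}. \tag{12}
$$

Let $(K^\theta,V^\theta)$ run affinely from $(K,V)$ to either prescribed pair. Then $K^1-K^0=\lambda H$ with $|\lambda|\le1$. Make the bounded invertible substitution $w=v-\mathcal WK^\theta\zeta$ in (4), and call the resulting form $\widetilde{\mathsf D}_\theta(\zeta,v)$.

Now $y=\mathcal A\zeta+D_1v$ is independent of $\theta$, while $w$ and $z$ are affine in $\theta$. Applying (8) to both of them gives

$$
\begin{aligned}
\widetilde{\mathsf D}_\theta&\ge(1-\theta)\widetilde{\mathsf D}_0+\theta\widetilde{\mathsf D}_1-\theta(1-\theta)\gamma\lambda^2|\mathcal WH\zeta|^2\\
&\ge(1-\theta)\big(\widetilde{\mathsf D}_0-\gamma|\mathcal WH\zeta|^2\big)+\theta\widetilde{\mathsf D}_1 .
\end{aligned}
$$

The last form is coercive by (12). Since (3) is convex, both edges are feasible. ■

*Corollary 1:* Let $\mathsf c^\pm$ be the infimum of $\sum_{\text{edges}}(1+\Lambda^\pm)$ over polygonal paths in $\mathcal K_\gamma$ from $K$ to $K'\neq K$. Then

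$$
\frac{\mathsf c^-}{1+\pi}\le N_\gamma(K,K')\le2\,\mathsf c^+,
$$

where the upper bound assumes matched inputs.

*Proof:* Apply Theorem 1 to each step for the lower bound. Apply Lemma 1 to each vertex and Theorem 2 to each edge for the upper bound. ■

*Remark 3:* The substitution in Theorem 2 exposes a convex-concave structure like the one used in frequency-domain design in [15]. The theorem asserts that a path exists. It does not assert that Algorithm 1 of [1] finds it, and it does not bound the size of the KSD. One further iteration at the final gain, with a larger KSD if necessary, lowers the certified bound to any value above $J(K_1)$.

## IV. Scalar Examples with Matching Bounds

### *A. Construction*

The examples have a lightly damped mode that is almost invisible in the output. It makes $T_K$ large while $J(K)$ stays simple. Define

$$
S(s)=\frac{1-e^{-s}}s,\qquad \sigma(\omega)=|S(\mathrm j\omega)|^2=\frac{4\sin^2(\omega/2)}{\omega^2},\qquad \varrho=1-\tfrac54\sigma .
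$$

We have $\sigma'<0$ on $(0,2\pi)$, $\sigma\le4/\omega^2$ and $\sigma(1)>4/5>\sigma(2)$. Thus $\varrho$ has exactly one positive zero $\omega_0$. It is simple and lies in $(1,2)$.

Fix an integer $\mu\ge2$ and consider two cases:

- **(a)** $\mu$ is odd and $\delta=0$;
- **(b)** $\mu$ is even and $0<\delta\le1$.

The function $\sigma$ is the Fourier transform of $\max\{1-|\tau|,0\}$, and $1-\varrho^\mu$ is a polynomial in $\sigma$ without a constant term. Hence $1-\varrho^\mu$ is the transform of an even, continuous, piecewise polynomial function $h$ supported in $[-\mu,\mu]$. The state equation is

$$
(1+\delta)\dot x(t)=2h(0)x(t)+2\int_0^\mu h'(\tau)x(t-\tau)\,\mathsf d\tau-u(t)+w(t). \tag{13}
$$

Put

$$
Z(s)=1+\delta-2\int_0^\mu h(\tau)e^{-s\tau}\mathsf d\tau,\qquad \psi(\omega)=\omega\operatorname{Im}Z(\mathrm j\omega),\qquad k_*=\psi(\omega_0).
$$

Then $\operatorname{Re}Z(\mathrm j\omega)=\delta+\varrho^\mu$, and $\psi$ does not depend on $\delta$. Under $u=kx$, the characteristic function is $\chi_k=sZ+k$, with

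$$
\chi_k(\mathrm j\omega)=k-\psi(\omega)+\mathrm j\omega\big(\delta+\varrho(\omega)^\mu\big). \tag{14}
$$

Let $E=(5S^2-4e^{-s})^\mu S^l$, where the integer $l\ge1$ is chosen in Lemma 2. The output is specified by

$$
C=\begin{bmatrix}sS^2Z\\-2k_*E\end{bmatrix},\qquad B_2=\begin{bmatrix}S^2\\4E\end{bmatrix},\qquad D_2=0 . \tag{15}
$$

Since $sS^2=(1-e^{-s})S$, these are symbols of DDs with piecewise polynomial kernels. The system has the form (1) with $n=p=q=\nu=1$ and $m=2$. Its input is matched with $W=-1$, and

$$
T_k=1/\chi_k,\qquad G_k=\big[S^2;\ (4k-2k_*)E/\chi_k\big]. \tag{16}
$$

*Lemma 2:* The following statements hold in both cases, with constants independent of $\delta$.

1. $k_*>0$ and $\psi'(\omega_0)>0$.
2. For some $l$ depending only on $\mu$, we have $k|E(\mathrm j\omega)|\le|\chi_k(\mathrm j\omega)|$ for all $k>0$ and all $\omega$, with equality at $\omega=0$.
3. For $k$ in a fixed compact subset of $(0,\infty)$, $\inf_\omega|\chi_k(\mathrm j\omega)|\ge c(\delta+|k-k_*|^\mu)$.
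4. For $k$ near $k_*$, there is $\omega_k\in[1,2]$ with $\omega_k-\omega_0=O(|k-k_*|)$ and $|\chi_k(\mathrm j\omega_k)|\le c'(\delta+|k-k_*|^\mu)$.

*Proof:* 1) The Kramers-Kronig relation for the causal kernel in $Z$ gives

$$
\psi(\omega)=\frac{2\omega^2}\pi\int_0^\infty\frac{\varrho(\xi)^\mu-\varrho(\omega)^\mu}{\xi^2-\omega^2}\,\mathsf d\xi .
$$

As $\varrho^\mu$ and its derivative vanish at $\omega_0$,

$$
k_*=\frac{2\omega_0^2}\pi\int_0^\infty\frac{\varrho(\xi)^\mu}{\xi^2-\omega_0^2}\,\mathsf d\xi,\qquad
\psi'(\omega_0)=\frac{4\omega_0}\pi\int_0^\infty\frac{\xi^2\varrho(\xi)^\mu}{(\xi^2-\omega_0^2)^2}\,\mathsf d\xi .
$$

For $0\le\xi\le2\pi$, the factors in $\sigma(\xi)=\prod_{i\ge1}(1-\xi^2/(2\pi i)^2)^2$ are nonnegative, decreasing and convex in $\xi^2$. So is their product. Hence $|\varrho(\xi)|\le\frac14(1-\xi^2/\omega_0^2)$ on $[0,\omega_0]$.

On that interval, both integrands have modulus at most $4^{-\mu}\omega_0^{-2}$, so it contributes more than $-4^{-\mu}$ to each integral. Both integrands are positive for $\xi>\omega_0$. For $\xi\ge4$ they exceed $2^{-\mu}\xi^{-2}$, which contributes at least $2^{-\mu}/4\ge4^{-\mu}$. Both integrals are therefore positive.

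2) On the imaginary axis, $|E|=|4\varrho|^\mu\sigma^{l/2}$. Thus

$$
|E||Z|=\sigma^{l/2}\,\Upsilon\,|\operatorname{Re}Z|,\qquad \Upsilon=\frac{|4\varrho|^\mu|Z|}{|\delta+\varrho^\mu|},
$$

where $\Upsilon=4^\mu|Z|$ if $\delta=0$. The function $\Upsilon$ is even in $\omega$, equals one at zero, and is at most $4^\mu|Z|$. Near zero, its second derivative is bounded uniformly in $\delta$. Hence $\Upsilon\le\exp(c'\min\{\omega^2,1\})$, whereas $\sigma\le\exp(-c\min\{\omega^2,1\})$.

For large $l$, it follows that $|E||Z|\le|\operatorname{Re}Z|$. Therefore

$$
k|E||Z|\le k|\operatorname{Re}Z|=|\operatorname{Re}(\overline Z\chi_k)|\le|Z||\chi_k|.
$$

By part 1, $Z$ has no imaginary zeros, so we may divide by $|Z|$. Equality at zero follows from $E(0)=1$ and $\chi_k(0)=k$.

3) By symmetry, take $\omega\ge0$. Outside $[1,2]$, (14) gives $|\chi_k|\ge c$: use the real part near zero and the imaginary part elsewhere. On $[1,2]$,

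$$
|\chi_k|\ge c(\delta+|\omega-\omega_0|^\mu),\qquad |k-k_*|\le|\chi_k|+c'|\omega-\omega_0|.
$$

Since $|\chi_k|$ is bounded there, raising the second inequality to the power $\mu$ proves the claim.

4) By part 1, $\psi$ is locally invertible at $\omega_0$. Solve $\psi(\omega_k)=k$ and use (14). ■

### *B. Optimal Iteration Counts*

*Theorem 3:* For the system (13), (15), the stabilizing gains form the interval $(k_*,\infty)$ in case (a) and $(0,\infty)$ in case (b). On these intervals,

$$
J(k)=\sqrt{1+(4-2k_*/k)^2}. \tag{17}
$$

Fix $k_0>k_*$ and $\gamma>J(k_0)$. The constants below depend only on $\mu$, $l$, $k_0$ and $\gamma$.

**(a)** The cost is increasing, with unattained infimum $\sqrt5$. The least number of convex steps at level $\gamma$ from $k_0$ to a gain with $J\le\sqrt5+\varepsilon$ is $\Theta(\varepsilon^{1-\mu})$ as $\varepsilon\to0$. Every inner convex method that starts at $k_0$ and keeps its bounds at most $\gamma$ satisfies

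$$
J(k_N)-\sqrt5\ \ge\ c\,N^{-1/(\mu-1)}\qquad(N\ge1). \tag{18}
$$

**(b)** The cost is unimodal and independent of $\delta$, with minimum $J(k_*/2)=1$. The least number of convex steps at level $\gamma$ from $k_0$ to a gain with $J\le2$ is $\Theta(\delta^{-1+1/\mu})$ as $\delta\to0$.

*Proof:* If $k\le0$, then $\chi_k(0)\le0$ and $\chi_k(s)\to+\infty$ for real $s\to\infty$. Thus $\chi_k$ has a nonnegative root.

Let $k>0$. If $\chi_k$ has no imaginary roots, the argument principle gives $\frac12-\frac\Delta\pi$ roots in the right half-plane, where $\Delta$ is the change of $\arg\chi_k(\mathrm j\omega)$ over $[0,\infty)$. In case (b), the curve (14) starts at $k$ and stays in the upper half-plane, so $\Delta=\pi/2$.

In case (a), the curve first runs through the lower half-plane, crosses the real axis at $k-k_*$, and then stays in the upper half-plane. Thus $\Delta=\pi/2$ for $k>k_*$ and $\Delta=-3\pi/2$ for $k<k_*$. At $k=k_*$ there is a root $\mathrm j\omega_0$. This determines the stabilizing gains.

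By Lemma 2, part 2, both components of (16) attain their largest modulus at $\omega=0$. This proves (17).

For the lower bounds, note that $B_1$ is a real constant, $\Pi_k\le\gamma^2$, and

$$
|\operatorname{Im}S(\mathrm j\omega)^2|=\sigma(\omega)\sin\omega\ge\sin^31>\tfrac12\qquad(1\le\omega\le2).
$$

Evaluating (6) at $\omega_k$ therefore gives, for stabilizing $k$ near $k_*$,

$$
\ell_\gamma^-(k;1)\ge\frac1{2\gamma|\chi_k(\mathrm j\omega_k)|}\ge\frac{c}{\gamma(\delta+|k-k_*|^\mu)} . \tag{19}
$$

Let $k'$ be the largest gain meeting the target. In case (a), $k'-k_*=\Theta(\varepsilon)$, since (17) has positive derivative at $k_*$. In case (b), $k'=2k_*/(4-\sqrt3)\in(k_*/2,k_*)$.

Any chain from $k_0$ to the target covers $[k',k_0]$. By Theorem 1, it has at least $\pi^{-1}\int_{k'}^{k_0}\ell_\gamma^-(k;1)\,\mathsf dk$ steps.

Conversely, $J\le J(k_0)$ on $[k',k_0]$. Lemma 2, part 3, gives

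$$
\ell_\gamma^+(k;1)\le\frac{c'\gamma}{\sqrt{\gamma^2-J(k_0)^2}\,(\delta+|k-k_*|^\mu)}
$$

on that interval. By Lemma 1 and Theorem 2, at most $2+2\int_{k'}^{k_0}\ell_\gamma^+(k;1)\,\mathsf dk$ steps are needed.

Finally,

$$
\int_{k'}^{k_0}\frac{\mathsf dk}{\delta+|k-k_*|^\mu}=
\begin{cases}\Theta(\varepsilon^{1-\mu})&\text{in case (a)},\\ \Theta(\delta^{-1+1/\mu})&\text{in case (b)}.\end{cases}
$$

The second estimate follows by substituting $k-k_*=\delta^{1/\mu}t$. Both orders are unchanged if the integral is restricted to the fixed neighborhood where (19) holds. In case (a), the same lower bound gives $(k_N-k_*)^{1-\mu}\le c'(1+N)$, which proves (18). ■

*Remark 4:* The exponent in (18) can be made arbitrarily small while the state and the gain remain scalar. In case (b), the delay length is fixed and the kernels stay bounded as $\delta\to0$. In both cases, Lemma 1 certifies every stabilizing gain with arbitrarily small loss. The slow progress is thus caused neither by spurious local minima of $J$ nor by conservatism of the KF.

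### *C. Initialization and More General Functionals*

Two possible remedies remain to be examined in case (a). The first is to solve the convex initialization of [1] more accurately.

*Proposition 1:* In case (a), fix a KSD, the scalars $\alpha_i$ of [1, Theorem 2] and a number $\bar\gamma$. The gains obtained from [1, (39)–(41)] with $\gamma\le\bar\gamma$ are bounded away from $k_*$.

*Proof:* Let $X$ be the scalar slack variable of that theorem and $\acute V$ its functional. As in the derivation of (4), condition [1, (41)] implies that

$$
2(y+\mathcal M\zeta)\big(y_k(X\zeta,w)-Xy\big)+\dot{\acute V}(\zeta;y)-\gamma|w|^2+\gamma^{-1}|z_k(X\zeta,w)|^2
$$

is negative definite in $(y,\zeta,w)$. Here the delay operator $\mathcal M$ depends only on the KSD and the $\alpha_i$.

Put $Y(\omega)=\mathrm j\omega+M(\mathrm j\omega)$ and substitute $\zeta=\zeta_\omega(1)$, $y=\mathrm j\omega$, $w=Y/\gamma$. By (5),

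$$
2\gamma X\operatorname{Re}(\overline Y\chi_k)>|Y|^2+X^2|\chi_k|^2|G_k|^2 .
$$

Hence $X$ and $Y(\omega)$ are nonzero. Since $|G_k|\ge\sigma>1/2$ on $[1,2]$,

$$
\operatorname{sgn}(X)\cos(\arg\chi_k-\arg Y)>\frac1{2\bar\gamma}\qquad(1\le\omega\le2). \tag{20}
$$

Suppose that $\kappa=k-k_*\downarrow0$ along feasible gains. Then $\chi_k(\mathrm j\omega_0)=\kappa$, while Lemma 2, part 4, gives $\chi_k(\mathrm j\omega_{k+\kappa})=-\kappa+O(\kappa^\mu)$. Also $\omega_{k+\kappa}\to\omega_0$, and $Y$ is a fixed continuous function. The cosines at these two frequencies therefore sum to $o(1)$, contradicting (20). ■

The second remedy is to let the functional store the input history separately, instead of substituting $u=Kx$ into the past. We allow much more than this.

A *history storage* assigns a number $\mathsf V(t)\ge0$ to every record of $(u,w)$ on $[0,t]$, with the plant initially at rest and $\mathsf V(0)=0$. It need not be quadratic. It *certifies* a stabilizing gain $k$ at level $\gamma$ if

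$$
\mathsf V(t_2)-\mathsf V(t_1)\le\int_{t_1}^{t_2}\big(\gamma|w|^2-\gamma^{-1}|z|^2\big)\mathsf dt
$$

whenever $u=kx$ on $[t_1,t_2]$. A convex step is again a line segment of certified pairs.

*Proposition 2:* In case (a), fix $k_0>k_*$ and $\gamma$. With history storages, reaching $J\le\sqrt5+\varepsilon$ from $k_0$ requires $\Omega(\varepsilon^{1-\mu/2})$ convex steps at level $\gamma$.

*Proof:* Subsegments of steps are steps. We may therefore consider a step $(k_\theta,\mathsf V_\theta)$, with gain increment $H$, whose gains lie in a small fixed interval $(k_*,k_*+\bar\kappa]$. Fix $\theta\in(0,1)$, and let $(k',\mathsf V')$ be the end farther from $k_\theta$. Then $|k'-k_\theta|\ge|H|/2$, and nonnegativity gives $\theta(1-\theta)\mathsf V'\le\mathsf V_\theta$.

Use the gain $k_\theta$ and a disturbance of unit energy on $[0,t]$, so that $\mathsf V_\theta(t)\le\gamma$. After time $t$, set $w=0$ and either keep $k_\theta$ or switch to $k'$. By dissipativity, the two future outputs differ by at most $2\gamma/\sqrt{\theta(1-\theta)}$ in $\mathscr L^2$.

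Let $\hat x$ be the Laplace transform of the unswitched future state $x(t+\cdot)$. The transforms of the differences satisfy

$$
sZ\,\Delta x+\Delta u=0,\qquad \Delta u=k'\Delta x+(k'-k_\theta)\hat x .
$$

Thus the second output components differ by

$$
(k'-k_\theta)\,\frac{E(4sZ+2k_*)}{\chi_{k'}}\,\hat x .
$$

Fix a large real $s_0$ with $E(s_0)>0$ and $Z(s_0)>0$. Evaluation at $s_0$ and the Cauchy-Schwarz inequality give

$$
|H|\,|\hat x(s_0)|\le\frac{c'\gamma}{\sqrt{\theta(1-\theta)}} . \tag{21}
$$

If $\varphi$ is the impulse response of $T=1/\chi_{k_\theta}$, then

$$
\hat x(s_0)=\int_0^tw(t-\tau)\Big(\int_0^\infty e^{-s_0v}\varphi(\tau+v)\,\mathsf dv\Big)\mathsf d\tau .
$$

The inner function has transform $(T(s)-T(s_0))/(s_0-s)$. The supremum of $|\hat x(s_0)|$ over $t$ and $w$ is therefore the $H_2$ norm of this transform.

Put $\kappa=k_\theta-k_*$. The value $T(s_0)$ is bounded, and $\chi_k'$ is independent of $k$. By Lemma 2, part 4, $|T(\mathrm j\omega)|\ge c\kappa^{-\mu}$ whenever $|\omega-\omega_{k_\theta}|\le\kappa^\mu$. For small $\bar\kappa$, the $H_2$ norm is thus at least $c\kappa^{-\mu/2}$.

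Integrating (21) over $\theta$ shows that $\int(k-k_*)^{-\mu/2}\mathsf dk$ is at most $c'\gamma$ over each step. Over the interval that must be covered, this integral has order $\varepsilon^{1-\mu/2}$. ■

## V. Conclusion

At a fixed performance level, each iteration of an inner convex method for the $\mathscr L^2$-gain BMI of [1] covers a frequency-domain length of at most $\pi$. For matched inputs, a related length bounds the number of steps that suffice. The two bounds agree in order on scalar systems whose best possible convergence exponent is arbitrarily small. Changing the KSD, the convex approximation or the regularization therefore cannot give Algorithm 1 of [1] a polynomial rate valid for all systems. Admitting history storages cannot do so either.

The bounds do not cover methods that leave the feasible set, let the performance bound grow without limit, change variables nonlinearly between iterations, or search directly over the gain. A one-dimensional search over (17) solves the examples. A uniform polynomial rate must come from outside the class studied here.
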